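# Semidefinite Formulations of the Chordal Graph Polytope and Its Dual Need Size $4^{\,n-O(\sqrt n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a best-scoring decomposable model on $n$ variables amounts to linear optimization over the *chordal graph polytope*. Studený, Cussens and Kratochvíl characterized this polytope through the vertices of a *dual polyhedron*, which has one inequality for each incomplete chordal graph. We determine, up to a subexponential factor, how far their characterization can be compressed by auxiliary variables and semidefinite constraints. Dynamic programming gives linear formulations of both polyhedra with $O(4^n)$ inequalities. The main result is that every *semidefinite* formulation of either polyhedron has size at least $4^{\,n-O(\sqrt n)}$, which is almost the square of the dimension. The bound also holds for every relaxation of the polytope that satisfies the inequalities given by the dual vertices up to an error of $n^{-4}$.

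**Keywords:** Decomposable models; chordal graph polytope; dual polyhedron; semidefinite extension complexity; positive semidefinite rank.

## 1. Introduction

This paper concerns the limits of convex optimization as a tool for learning *decomposable models*, the graphical models described by chordal graphs (Lauritzen, 1996). If a chordal graph is represented by the indicator vector of its complete sets, called its *characteristic imset*, the usual scores become affine functions. Learning is then linear optimization over the convex hull of these vectors, the *chordal graph polytope*.

The polytope appears in the thesis of Lindner (2012). Studený and Cussens (2017) found a large family of its facets, given by the *clutter inequalities*, and conjectured that only one further inequality is needed. Studený, Cussens and Kratochvíl (2020, 2021) showed that a complete list of inequalities can be read off the vertices of a *dual polyhedron*, and used this to refute the conjecture. Linusson and Restadh (2023) later studied the edges of the polytope.

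The dual characterization is exact but very large. On $n$ nodes, split graphs alone contribute $2^{\Omega(n^2)}$ inequalities to the dual polyhedron, whose dimension is below $2^n$. Auxiliary variables often shorten such descriptions, and semidefinite constraints can shorten them further. We ask how short a description can be when both are allowed.

Earlier work gives two bounds. Kangas et al. (2014) find an optimal chordal graph by dynamic programming in $O(4^n)$ steps, and recursions of this kind can be rewritten as linear programs (Martin et al., 1990). In the other direction, a semidefinite formulation of a polytope has size greater than its dimension (Gouveia, Robinson and Thomas, 2013), which gives $2^n-n$ here. We know of no better published lower bound. Arguments that use only the incidences between vertices and facets cannot give one for semidefinite formulations (Lee and Theis, 2012).

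We prove that the correct base of the exponential is $4$. Every semidefinite formulation of the polytope or of its dual has size at least $4^{\,n-O(\sqrt n)}$. For the polytope this remains true if the dual characterization is only required to hold approximately. The lower bound is the contribution of this paper. The upper bound is a polyhedral form of the known dynamic program, and we prove it for completeness.

The proof uses several ideas from elsewhere.

- The passage from formulations to matrix factorizations is due to Yannakakis (1991). Its semidefinite version is due to Gouveia, Parrilo and Thomas (2013) and Fiorini et al. (2015).
- The closest work in method is that of Lee, Raghavendra and Steurer (2015). From it we take the idea of testing a factorization against a pseudo-density and reducing to squares of low degree. Their general theorem loses a constant factor in the exponent, which we must avoid.
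- To avoid this loss we normalize the factorization by a version of the leverage score reweighting of Cohen et al. (2015), and then apply a random linear map. In analyzing that map, the rank of a character plays the role of its degree, as in Ellis et al. (2023).
- Our test inequalities combine a configuration invented by Cohn et al. (2005) for fast matrix multiplication with the metric of $K_{2,3}$, a classical extreme ray of the metric cone (Avis, 1980).

### 1.1 Content of this paper

Section 2 fixes notation and states the earlier results that we use. Section 3 introduces a lifted version of the dual polyhedron and states the main theorem, whose proof is in Appendix A. Section 4 says what remains open. No statistical background is needed.

## 2. Basic concepts

Throughout, $N$ is a set of $n\ge2$ nodes and $\mathcal P(N)$ is its power set. The standard scalar product is $\langle\cdot,\cdot\rangle$, and $\mathbf 1[\cdot]$ is the indicator of a condition. Positive semidefinite (psd) matrices are real and symmetric, and $A\preceq B$ means that $B-A$ is psd. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. All random choices are uniform.

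### 2.1 Chordal graphs

A graph is *chordal* if it has no induced cycle of length at least four. A set of pairwise adjacent nodes is *complete*, and the maximal complete sets are the *cliques*. For a chordal graph $G$ over $N$, we write $\mathcal C(G)$ for the set of cliques, $\mathcal S(G)$ for the set of separators in a junction tree, and $\nu_G(S)$ for the multiplicity of a separator $S$.

We use two standard facts (see Lauritzen, 1996). First, $G$ has at most $n$ cliques and at most $n-1$ separators, counted with multiplicity. Second, if the common nodes of two chordal graphs form a complete set in both, then their union is chordal. We call this operation *gluing*.

### 2.2 The chordal graph polytope and Möbius inversions

The *characteristic imset* $\mathsf c_G\in\mathbb R^{\mathcal P(N)}$ is given by $\mathsf c_G(S)=\mathbf 1[S\text{ is complete in }G]$. It lies in the affine space
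$$\mathsf A:=\{\mathsf c\in\mathbb R^{\mathcal P(N)}:\ \mathsf c(S)=1\text{ whenever }|S|\le1\}.$$
The *chordal graph polytope* $D_N$ is the convex hull of the vectors $\mathsf c_G$ for chordal graphs $G$ over $N$.

The *subset Möbius inversion* $\kappa_\lambda$ of a vector $\lambda$ is defined by $\lambda(T)=\sum_{S\subseteq T}\kappa_\lambda(S)$. The *superset Möbius inversion* $\mathsf m$ of a vector $\mathsf c$ is defined by $\mathsf c(S)=\sum_{T\supseteq S}\mathsf m(T)$. Exchanging sums gives $\langle\kappa_\lambda,\mathsf c\rangle=\langle\mathsf m,\lambda\rangle$. For a chordal graph $G$, Lemma 3 of Studený and Cussens (2017) gives
$$\langle\kappa_\lambda,\mathsf c_G\rangle=\langle\mathsf m_G,\lambda\rangle=\sum_{C\in\mathcal C(G)}\lambda(C)-\sum_{S\in\mathcal S(G)}\nu_G(S)\,\lambda(S).\tag{1}$$
We also need one special case of their clutter inequalities. For every chordal $G$ and every non-empty $L\subseteq N$,
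$$\sum_{\emptyset\ne T\subseteq L}(-1)^{|T|+1}\,\mathsf c_G(T)\ \ge\ 1.\tag{2}$$

### 2.3 The dual polyhedron

The *dual polyhedron* $\mathsf P$ consists of the vectors $\lambda\in\mathbb R^{\mathcal P(N)}$ such that

- $\lambda(\emptyset)=0$ and $\lambda(N)=1$,
- $\lambda(N\setminus\{v\})\le1$ for all $v\in N$,
- $\langle\mathsf m_G,\lambda\rangle\ge1$ for all incomplete chordal graphs $G$ over $N$.

For the complete graph, the last inequality holds automatically, with equality.

**Theorem 1 (Studený, Cussens and Kratochvíl, 2020, Lemma 4 and Theorem 5)** *The polyhedron $\mathsf P$ is bounded. A vector $\mathsf c\in\mathsf A$ belongs to $D_N$ exactly when $\mathsf c(N)\ge0$ and $\langle\kappa_\lambda,\mathsf c\rangle\ge1$ for all $\lambda$ in the vertex set $\operatorname{ext}(\mathsf P)$.*

### 2.4 Semidefinite formulations

A *semidefinite formulation of size $d$* of a set $K$ is a representation
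$$K=\{\pi(p):\ p\in\mathcal A,\ L(p)\succeq0\}.$$
Here $\mathcal A$ is an affine space of any finite dimension, $\pi$ is an affine map, and $L$ is an affine map into the symmetric matrices of order $d$. The least possible size is denoted by $\operatorname{sxc}(K)$. If $L$ is diagonal, the formulation is *linear* and its size is the number of its inequalities.

The next fact is known (Gouveia, Parrilo and Thomas, 2013; Fiorini et al., 2015). We recall the argument.

**Lemma 2 (factorization)** *Let $K$ have a semidefinite formulation of size $d$. Let $z_i$ be points of $K$, and let $\ell_j$ be affine functions that are non-negative on $K$. Then there are psd matrices $A_i,B_j$ of order $d+1$ with $\ell_j(z_i)=\operatorname{tr}(A_iB_j)$.*

**Proof** Replace $\mathcal A$ by the affine hull of the feasible points, and take a feasible $p_0$ at which $L$ has maximal rank. Considering midpoints shows that the range of $L(p)$ lies in that of $L(p_0)$ for every feasible $p$, and hence for every $p\in\mathcal A$. After restricting to this range, $L(p_0)$ is positive definite.

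Strong duality now gives a psd matrix $B_j'$ and a number $b_j\ge0$ such that $\ell_j(\pi(p))=\operatorname{tr}(L(p)B_j')+b_j$ on $\mathcal A$. Choose feasible points $p_i$ with $\pi(p_i)=z_i$. Put $A_i=L(p_i)\oplus1$ and $B_j=B_j'\oplus b_j$, padding with zeros if necessary. ∎

## 3. The size of the dual characterization

We extend $\lambda$ from sets to pairs of sets. Let $y$ be a real vector indexed by the pairs $(S,R)$ of disjoint subsets of $N$, and put $\lambda_y(S):=y(S,\emptyset)$. The *local inequalities* are
$$y(S,R\cup\{v\})\le y(S\cup\{v\},R),\tag{3}$$
$$y(S\cup\{v\},R)\le y(S,R)+\lambda_y(S\cup\{v\})-\lambda_y(S),\tag{4}$$
$$y(S,R\cup R')\le y(S,R)+y(S,R')-\lambda_y(S).\tag{5}$$
In (3) and (4) the sets $S,R,\{v\}$ are pairwise disjoint. In (5) the sets $S,R,R'$ are pairwise disjoint and $R\ne\emptyset$.

**Definition 3 (lifted dual polyhedron)** The polyhedron $\mathsf P^+$ consists of the solutions $y$ of the local inequalities that satisfy $\lambda_y(\emptyset)=0$, $\lambda_y(N)=1$, $y(\emptyset,N)\ge1$, and $\lambda_y(N\setminus\{v\})\le1$ for all $v\in N$.

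The following lemma is a variant of the recursion of Kangas et al. (2014).

**Lemma 4 (meaning of the local inequalities)** *Fix $\lambda\in\mathbb R^{\mathcal P(N)}$. Among the solutions of (3)–(5) with $\lambda_y=\lambda$, the maximum of $y(\emptyset,N)$ equals the minimum of $\langle\mathsf m_G,\lambda\rangle$ over all chordal graphs $G$ over $N$.*

**Proof** For a graph $G$ over a subset of $N$, let $s(G)$ be the sum of $\kappa_\lambda(T)$ over its complete sets $T$, including the empty set. The complete graph over $S$ has value $\lambda(S)$. Gluing $G_1$ and $G_2$ along $S$ gives a graph of value $s(G_1)+s(G_2)-\lambda(S)$.

Let $y^*(S,R)$ be the minimum of $s(G)$ over the chordal graphs over $S\cup R$ in which $S$ is complete. Then $\lambda_{y^*}=\lambda$, and by (1) the number $y^*(\emptyset,N)$ is the minimum in the statement. The vector $y^*$ satisfies (3) because the right side is a minimum over fewer graphs. It satisfies (4) and (5) by gluing along $S$.

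It remains to show that $y\le y^*$ for every solution $y$ with $\lambda_y=\lambda$. We use induction on $2|R|+|S|$, the case $R=\emptyset$ being trivial. Let $G$ attain $y^*(S,R)$. If $R$ induces a disconnected subgraph, apply (5) and the induction hypothesis. If some node of $S$ has no neighbour in $R$, apply (4) and the induction hypothesis. In the remaining case we find $v\in R$ adjacent to all of $S$, so that (3) completes the step.

Choose $v\in R$ with the most neighbours in $S$, and suppose that $z\in S$ is not one of them. Take a shortest path $v=v_0,\dots,v_j,z$ with all $v_i\in R$. Given a neighbour $z'\in S$ of $v$, let $i$ be the largest index for which $v_i$ is adjacent to $z'$. If $i<j$, then $z',v_i,\dots,v_j,z$ is an induced cycle of length at least four. Hence $i=j$. Thus $v_j$ is adjacent to $z$ and to every neighbour of $v$ in $S$, contrary to the choice of $v$. ∎

**Example 1** Let $N=\{a,b,c\}$, $y\in\mathsf P^+$ and $\lambda=\lambda_y$. We write sets without braces. Using (3), then (5), then (3) again gives
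$$1\le y(\emptyset,abc)\le y(a,bc)\le y(a,b)+y(a,c)-\lambda(a)\le\lambda(ab)+\lambda(ac)-\lambda(a).$$
This is the inequality of $\mathsf P$ that belongs to the graph with cliques $ab$ and $ac$.

We can now state the main result.

**Theorem 5 (a short dual characterization and its near-optimality)**

*(a) One has $\mathsf P=\{\lambda_y:\ y\in\mathsf P^+\}$. Hence $\mathsf c\in\mathsf A$ belongs to $D_N$ exactly when $\mathsf c(N)\ge0$ and $\langle\kappa_{\lambda_y},\mathsf c\rangle\ge1$ for all $y\in\mathsf P^+$. Both $\mathsf P$ and $D_N$ have linear formulations of size at most $3\cdot4^n$.*

*(b) There is $n_0$ such that, for $n\ge n_0$, every semidefinite formulation of $\mathsf P$ or of $D_N$ has size at least*
$$4^{\,n-72\sqrt n}.$$
*The same bound holds for every set $K$ with*
$$D_N\subseteq K\subseteq\{\mathsf c\in\mathsf A:\ \langle\kappa_\lambda,\mathsf c\rangle\ge1-n^{-4}\ \text{ for all }\lambda\in\operatorname{ext}(\mathsf P)\}.\tag{6}$$

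**Corollary 6 (growth rate)** *As $n\to\infty$, both $\operatorname{sxc}(D_N)^{1/n}$ and $\operatorname{sxc}(\mathsf P)^{1/n}$ tend to $4$. In particular, $\operatorname{sxc}(D_N)=(\dim D_N)^{2-o(1)}$.*

**Proof** Combine the two parts of Theorem 5 with the equality $\dim D_N=2^n-n-1$. ∎

## 4. Conclusion: limits of semidefinite relaxations

The dual characterization can be written with $O(4^n)$ linear inequalities, and semidefinite constraints cannot lower the base $4$. For large $n$, every relaxation of size less than $4^{n-72\sqrt n}$ contains a point that violates the inequality of some dual vertex by more than $n^{-4}$. No symmetry is assumed, and no restriction is placed on the coefficients of the formulation.

A factor $2^{O(\sqrt n)}$ remains between the two bounds, and we do not know whether semidefinite constraints can save an unbounded factor. The constants have not been optimized, so part (b) is an asymptotic statement. It concerns formulations whose feasible set does not depend on the score, and it does not bound the running time of arbitrary learning algorithms.

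## Appendix A. Proof of Theorem 5

Section A.1 proves part (a). Section A.2 reduces part (b) to a statement about functions on $\mathbb F_2^m$. Sections A.3 and A.4 prepare the proof of that statement, and Section A.5 completes it.

### A.1 The upper bound

The equality $\mathsf P=\{\lambda_y:y\in\mathsf P^+\}$ follows from Lemma 4, and the characterization of $D_N$ then follows from Theorem 1. Since $n3^{n-1}\le4^n$, the number of local inequalities is
$$2n3^{n-1}+4^n-3^n\le3\cdot4^n-(n+1).$$
So $\mathsf P^+$ is given by at most $3\cdot4^n$ inequalities.

Let $\mathsf c\in\mathsf A$ have superset Möbius inversion $\mathsf m$. By separation, $\mathsf c\in D_N$ if and only if $\langle\mathsf m,\lambda\rangle\ge\min_G\langle\mathsf m_G,\lambda\rangle$ for every $\lambda\in\mathbb R^{\mathcal P(N)}$. By Lemma 4, this says that the linear form
$$y\mapsto\langle\mathsf m,\lambda_y\rangle-y(\emptyset,N)$$
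is non-negative on the cone defined by (3)–(5). By Farkas' lemma, this holds exactly when the form is a non-negative combination of the local inequalities. That condition is a system of linear equations in $\mathsf c$ and in one non-negative multiplier for each local inequality. This proves part (a).

### A.2 Reduction to zero-sum triples

Let
$$\mathcal T:=\{(w_1,w_2,w_3)\in(\mathbb F_2^m)^3:\ w_1+w_2+w_3=0\},\qquad|\mathcal T|=4^m.$$
A *test* is a triple $f=(f_1,f_2,f_3)$ of functions $\mathbb F_2^m\to\{-2,-1,0,1,2\}$ such that
$$f(t):=f_1(w_1)+f_2(w_2)+f_3(w_3)\ge0\qquad\text{for all }t=(w_1,w_2,w_3)\in\mathcal T.$$

**Proposition 7 (factorizations of the test matrix)** *There is a constant $\delta\in(0,1]$ with the following property for all large $m$. Let $A_t$ ($t\in\mathcal T$) and $B_f$ ($f$ a test) be psd matrices of order $d\ge1$ such that*
$$|\operatorname{tr}(A_tB_f)-f(t)|\le\delta\qquad\text{for all }t\text{ and }f.\tag{7}$$
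*Then $d\ge4^{\,m-71\lceil\sqrt m\rceil-1}$.*

**Lemma 8 (tests as points of the dual polyhedron)** *Let $n=m+9$ with $m\ge1$. There are incomplete chordal graphs $G_t$ over $N$, indexed by $t\in\mathcal T$, and points $\lambda_f\in\mathsf P$, indexed by the tests, such that*
$$\langle\mathsf m_{G_t},\lambda_f\rangle=1+\frac{f(t)}{600n^3}.$$

**Proof** Write $N=M\cup\{a_i,a_i',a_i'':i=1,2,3\}$ with $M=\{1,\dots,m\}$. We identify $w\in\mathbb F_2^m$ with its set of zero coordinates $Z\subseteq M$, and so regard each $f_i$ as a function of $Z$. Then $\mathcal T$ consists of the triples $(Z_1,Z_2,Z_3)$ such that every $v\in M$ lies in exactly one or in all three of the sets.

*The graphs.* For such a triple $t$, put $Z_0=Z_1\cap Z_2\cap Z_3$. Start with the complete graph over $Z_0\cup\{a_1,a_2,a_3\}$. For each $i$, glue on the complete graph over $Z_i\cup\{a_i,a_i'\}$ along $Z_0\cup\{a_i\}$. Then glue on the complete graph over $Z_i\cup\{a_i',a_i''\}$ along $Z_i\cup\{a_i'\}$. The result $G_t$ is chordal and incomplete.

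*A face containing these graphs.* Writing sets without braces, define
$$\varphi(\mathsf c):=\big[1-\mathsf c(a_1a_2a_3)\big]+\sum_i\mathsf c(a_ia_i'')+\sum_{v\in M}\varphi_v(\mathsf c),$$
where
$$\begin{aligned}\varphi_v(\mathsf c):={}&\sum_i\big[\mathsf c(va_i)+\mathsf c(va_i')-2\mathsf c(va_ia_i')\big]+\sum_i\big[\mathsf c(va_i')+\mathsf c(va_i'')-2\mathsf c(va_i'a_i'')\big]\\&+\sum_{i<j}\big[\mathsf c(va_ia_j)-\mathsf c(va_1a_2a_3)\big]+\Big[\sum_{\emptyset\ne T\subseteq va_1a_2a_3}(-1)^{|T|+1}\mathsf c(T)-1\Big].\end{aligned}$$
At $\mathsf c=\mathsf c_G$ with $G$ chordal, each bracket is a non-negative integer; for the last one this is (2). If $a_1a_2a_3$ is complete, the last bracket equals $1$ when $v$ is adjacent to none of $a_1,a_2,a_3$, and equals $0$ otherwise. In particular, $\varphi(\mathsf c_{G_t})=0$ for every $t$.

Conversely, let $G$ be chordal with $\varphi(\mathsf c_G)=0$. By the first line of $\varphi_v$, the nodes $a_i,a_i',a_i''$ have the same set $Z_i$ of neighbours in $M$. This set is complete: since $a_i$ and $a_i''$ are non-adjacent, two non-adjacent nodes of $Z_i$ would form an induced four-cycle with them. The set $a_1a_2a_3$ is complete, so the second line of $\varphi_v$ shows that each $v\in M$ lies in exactly one or in all three of the sets $Z_i$. Thus $G$ determines a triple $t(G)\in\mathcal T$, and $t(G_t)=t$.

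*A valid inequality.* Given a test $f$, let $\kappa_i$ be the subset Möbius inversion of $f_i$ on $\mathcal P(M)$, and put
$$\ell(\mathsf c):=\sum_i\sum_{T\subseteq M}\kappa_i(T)\,\mathsf c(T\cup\{a_i\}).$$
If $\varphi(\mathsf c_G)=0$, then $\mathsf c_G(T\cup\{a_i\})=\mathbf 1[T\subseteq Z_i]$, and so $\ell(\mathsf c_G)=f(t(G))\ge0$.

Moreover, $\ell(\mathsf c)=\langle\kappa_{\lambda^0},\mathsf c\rangle$ for the vector $\lambda^0(T):=\sum_{i:\,a_i\in T}f_i(T\cap M)$, and $|\lambda^0(T)|\le6$. By (1), $|\ell(\mathsf c_G)|\le12n$ for every chordal $G$. Consequently $\psi:=\ell+12n\,\varphi$ is non-negative on $D_N$, and $\psi(\mathsf c_{G_t})=f(t)$.

*Normalization.* Replace each constant $1$ in $\varphi$ by $\mathsf c(a_1)$, which changes nothing on $\mathsf A$. The absolute values of the coefficients of $\varphi$ then sum to at most $5+46m\le46n$. Hence $\psi(\mathsf c)=\langle\kappa_{\lambda'},\mathsf c\rangle$ for a vector $\lambda'$ with $\lambda'(\emptyset)=0$ and
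$$|\lambda'(T)|\le6+12n\cdot46n\le600n^2\qquad\text{for all }T.$$
Define
$$\lambda_f(N):=1,\qquad\lambda_f(T):=\frac{|T|}{n}+\frac{\lambda'(T)}{600n^3}\quad\text{for }T\ne N.$$
Then $\lambda_f(\emptyset)=0$ and $\lambda_f(N\setminus\{v\})\le1$ for all $v$. For an incomplete chordal graph $G$ we have $\mathsf m_G(N)=0$ and $\sum_T\mathsf m_G(T)|T|=\sum_v\mathsf c_G(\{v\})=n$. Therefore
$$\langle\mathsf m_G,\lambda_f\rangle=1+\frac{\psi(\mathsf c_G)}{600n^3}\ge1.$$
This shows that $\lambda_f\in\mathsf P$ and gives the required formula. ∎

**Derivation of Theorem 5(b) from Proposition 7** Put $m=n-9$, and let $K$ satisfy (6). Each $\lambda_f$ is a convex combination of vertices of $\mathsf P$. So the affine function
$$\mathsf c\mapsto600n^3\big(\langle\kappa_{\lambda_f},\mathsf c\rangle-1+n^{-4}\big)$$
is non-negative on $K$. Its value at the point $\mathsf c_{G_t}\in K$ is $f(t)+600/n$. If $n\ge600/\delta$, Lemma 2 turns a formulation of $K$ of size $d$ into matrices of order $d+1$ that satisfy (7). By Theorem 1, this covers the case $K=D_N$.

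For $\mathsf P$, apply Lemma 2 to the points $\lambda_f$ and the functions $\lambda\mapsto600n^3(\langle\mathsf m_{G_t},\lambda\rangle-1)$. The resulting matrices satisfy (7) with no error.

In both cases Proposition 7 gives $d+1\ge4^{\,n-71\sqrt n-81}$. For large $n$ this implies $d\ge4^{\,n-72\sqrt n}$. ∎

### A.3 Two finite configurations

Let $\Omega=\{p_1,p_2,q_1,q_2,q_3\}$ be the node set of $K_{2,3}$, whose edges are the pairs $p_iq_j$. Let $\operatorname{dist}$ be its shortest-path metric, and put
$$\Delta(\alpha,\beta,\gamma):=\operatorname{dist}(\alpha,\beta)+\operatorname{dist}(\beta,\gamma)-\operatorname{dist}(\alpha,\gamma)\in[0,4].$$
We call a real function on $\Omega^3$ *pairwise* if it is a sum of functions that each depend on at most two of the three arguments.

**Lemma 9 (a pseudo-density)** *There are $\mu:\Omega^3\to[-1,1]$ and $\delta\in(0,1]$ such that $\mathbb E[\mu\Delta]=-2\delta$, while $\mathbb E[\mu F^2]\ge0$ for every pairwise function $F$.*

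**Proof** The sums of squares of pairwise functions form a closed convex cone. Indeed, this cone is generated by the compact set of squares with mean $1$, whose convex hull does not contain $0$. By separation and scaling, it suffices to show that $\Delta$ lies outside the cone.

Suppose that $\Delta$ is a sum of such squares, and let $F^2$ be one of them, with
$$F(\alpha,\beta,\gamma)=F_3(\alpha,\beta)+F_1(\beta,\gamma)+F_2(\alpha,\gamma).$$
Then $F$ vanishes wherever $\Delta$ does. The equations $F(\alpha,\beta,\beta)=F(\beta,\beta,\gamma)=F(\beta,\beta,\beta)=0$ give
$$F(\alpha,\beta,\gamma)=H(\alpha,\beta)+H(\beta,\gamma)-H(\alpha,\gamma),\qquad H(\alpha,\beta):=F_2(\alpha,\alpha)-F_2(\alpha,\beta).$$
Put $D(\alpha,\beta):=F(\alpha,\beta,\alpha)=H(\alpha,\beta)+H(\beta,\alpha)$, which is a symmetric function. Whenever $\Delta(\alpha,\beta,\gamma)=0$, we have
$$D(\alpha,\beta)+D(\beta,\gamma)-D(\alpha,\gamma)=F(\alpha,\beta,\gamma)+F(\gamma,\beta,\alpha)=0.$$

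For $j\ne l$, apply this to $(q_j,p_1,q_l)$ and to $(q_j,p_2,q_l)$. It follows that any two of the three numbers $D(p_1,q_j)-D(p_2,q_j)$ sum to zero, so all three vanish. The triple $(p_1,q_1,p_2)$ now gives $D(p_1,p_2)=2D(p_1,q_1)$, that is,
$$F(p_1,p_2,p_1)=2F(p_1,q_1,p_1).$$
Squaring and summing over all $F$ yields $\Delta(p_1,p_2,p_1)=4\,\Delta(p_1,q_1,p_1)$. The two sides equal $4$ and $8$, a contradiction. ∎

We fix $\mu$ and $\delta$ from now on. This $\delta$ is the constant of Proposition 7.

The next lemma restates a construction of Cohn et al. (2005). What matters is that it has exponentially more triples than the group has elements.

**Lemma 10 (labelled triples)** *For every integer $q\ge1$ there are sets $U_1,U_2,U_3\subseteq\mathbb F_2^{9q}$ such that*
$$\mathcal E:=\{(u_1,u_2,u_3)\in U_1\times U_2\times U_3:\ u_1+u_2+u_3=0\}$$
*has $686^q$ elements. There are also a finite set $\mathcal L$ and maps $l_{ij}:U_i\to\mathcal L$, for $i\ne j$, with the following properties.*

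1. *For $e=(u_1,u_2,u_3)\in\mathcal E$, the label $l_j(e):=l_{ij}(u_i)$ is the same for both indices $i\ne j$.*
2. *The labels $l_1(e),l_2(e),l_3(e)$ are distinct, and together they determine $e$.*

**Proof** First let $q=1$. View a vector of $\mathbb F_2^9$ as three blocks from $\mathbb F_2^3$, indexed modulo $3$. Let $U_i$ consist of the vectors that have exactly one zero block, located at a position $i+\sigma$ with $\sigma\in\{0,1\}$. For such a vector $u$ and for $j\ne i$, put
$$l_{ij}(u):=(j,\ \sigma,\ \text{the block of }u\text{ at position }j+\sigma).$$

Let $(u_1,u_2,u_3)\in\mathcal E$ have shifts $\sigma_1,\sigma_2,\sigma_3$. If two of the vectors had their zero block at the same position, so would the third. But each position is allowed for only two values of $i$. So the three positions are distinct, which gives $\sigma_1+\sigma_2+\sigma_3\equiv0\pmod3$. Hence the shifts have a common value $\sigma$.

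At position $j+\sigma$ the vector $u_j$ vanishes, so the other two vectors have the same non-zero block there. Conversely, every choice of $\sigma$ and of three non-zero blocks gives exactly one element of $\mathcal E$. This proves both properties and shows that $|\mathcal E|=2\cdot7^3=686$.

For general $q$, take $q$-th Cartesian powers of the sets $U_i$ and $\mathcal L$, and apply the maps coordinatewise. ∎

### A.4 Four lemmas on psd matrices

The first lemma is a version, for matrices of any rank, of the reweighting of Cohen et al. (2015).

**Lemma 11 (reweighting)** *Let $(A_t)$ be a finite family of psd matrices of order $d$, and let $\eta,\gamma>0$. There are weights $c_t\in(0,1]$, at most $d/\eta$ of which are less than $1$, such that the matrix $Q:=\gamma I+\sum_tc_tA_t$ satisfies $c_t\operatorname{tr}(A_tQ^{-1})\le\eta$ for all $t$.*

**Proof** Consider the function
$$\log\det\Big(\gamma I+\sum_tc_tA_t\Big)-\eta\sum_t\log c_t$$
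of the weights $c_t\in(0,1]$. It tends to infinity when any weight tends to $0$, so it attains its minimum. Its derivative with respect to $\log c_t$ is $c_t\operatorname{tr}(A_tQ^{-1})-\eta$. At a minimum this derivative is at most $0$, and it equals $0$ if $c_t<1$. The count follows from $\sum_tc_t\operatorname{tr}(A_tQ^{-1})\le d$. ∎

**Lemma 12 (moments from a subspace)** *Let $X$ be a random psd matrix of order $d$ on a finite probability space. Let $\mathcal V$ be a linear space of random vectors in $\mathbb R^d$ that contains $X^jz$ for every constant vector $z$ and all $0\le j\le k$. Suppose that*
$$\mathbb E\langle\Phi,X\Phi\rangle\le b\,\mathbb E\|\Phi\|^2\qquad\text{for all }\Phi\in\mathcal V.$$
*Then $\mathbb E\|X\|^{2k}\le d\,b^{2k}$.*

**Proof** Let $\Pi$ be the orthogonal projection onto $\mathcal V$ for the scalar product $\mathbb E\langle\cdot,\cdot\rangle$. The operator $\Pi X\Pi$ is psd and has norm at most $b$. For a constant vector $z$, induction gives $X^jz=(\Pi X\Pi)^jz$ for $j\le k$. So $\mathbb E\|X^kz\|^2\le b^{2k}\|z\|^2$. Sum this over an orthonormal basis of $\mathbb R^d$ and use $\|X\|^{2k}\le\operatorname{tr}X^{2k}$. ∎

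For $x\in\mathbb F_2^{s\times m}$ and $t=(w_1,w_2,w_3)\in\mathcal T$, put $xt:=(xw_1,xw_2,xw_3)$. We call $t$ *regular* if $w_1$ and $w_2$ are linearly independent. If $t$ is regular and $x$ is random, then $xt$ is uniformly distributed on the $4^s$ zero-sum triples in $\mathbb F_2^s$.

**Lemma 13 (random linear maps)** *Let $\mathcal T'$ be a set of regular triples. Let $A_t$, $t\in\mathcal T'$, be psd matrices of order $d$ with $\sum_tA_t\preceq I$ and $\|A_t\|\le\eta$. Put $g=2^s$. For a zero-sum triple $e$ in $\mathbb F_2^s$, define*
$$A_e(x):=\sum_{t\in\mathcal T'}\mathbf 1[xt=e]\,A_t.$$
*Then, for every integer $k\ge1$,*
$$\mathbb E_x\|A_e(x)\|^{2k}\le d\,\Big(\frac{6\cdot4^k}{g}+2\cdot16^k\eta\Big)^{2k}.$$

**Proof** For $\xi\in\mathbb F_2^{s\times m}$, let $\chi_\xi(x):=(-1)^{\sum_{i,j}\xi_{ij}x_{ij}}$. Let $\mathcal V$ consist of the functions
$$\Phi=\sum_{\operatorname{rank}\xi\le2k}\chi_\xi\,\hat\Phi(\xi),\qquad\hat\Phi(\xi)\in\mathbb R^d.$$
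For $t=(w_1,w_2,w_3)\in\mathcal T'$, put
$$\Lambda_t:=\{\alpha_1w_1^{\top}+\alpha_2w_2^{\top}:\ \alpha_1,\alpha_2\in\mathbb F_2^s\}.$$
The event $xt=e$ is a coset of the annihilator of $\Lambda_t$, and it has probability $g^{-2}$. Its indicator is a combination of the characters $\chi_\xi$ with $\xi\in\Lambda_t$, and these $\xi$ have rank at most $2$. Since rank is subadditive, $A_e(x)^jz\in\mathcal V$ for constant $z$ and $j\le k$. By Lemma 12, it suffices to bound $\mathbb E\langle\Phi,A_e(x)\Phi\rangle$ for $\Phi\in\mathcal V$.

Write $|z|_t^2:=\langle z,A_tz\rangle$. Split $\Phi=\Phi_t'+\Phi_t''$, where $\Phi_t''$ collects the terms for which the row space of $\xi$ contains both $w_1$ and $w_2$. Then
$$\mathbb E\langle\Phi,A_e(x)\Phi\rangle\le2\sum_t\mathbb E\big[\mathbf 1[xt=e]\,|\Phi_t'|_t^2\big]+2\sum_t\mathbb E|\Phi_t''|_t^2.\tag{8}$$

*The second sum.* A row space of dimension at most $2k$ contains at most $16^k$ pairs $(w_1,w_2)$, and such a pair determines $t$. By Parseval's identity and $\|A_t\|\le\eta$,
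$$\sum_t\mathbb E|\Phi_t''|_t^2\le16^k\eta\sum_\xi\|\hat\Phi(\xi)\|^2=16^k\eta\,\mathbb E\|\Phi\|^2.\tag{9}$$

*The first sum.* We claim that each coset of $\Lambda_t$ contains at most $3\cdot4^kg$ of the matrices $\xi$ occurring in $\Phi_t'$. Take one such matrix $\xi_0$ and let $V$ be its column space, so that $|V|\le4^k$. Consider
$$\xi=\xi_0+\alpha_1w_1^\top+\alpha_2w_2^\top.$$
Suppose that $\alpha_1,\alpha_2$ are linearly independent modulo $V$. Then there are $z_1,z_2\in\mathbb F_2^s$ that annihilate $V$ and satisfy $z_i^\top\alpha_j=\mathbf 1[i=j]$. It follows that $z_i^\top\xi=w_i^\top$ for $i=1,2$, so $\xi$ does not occur in $\Phi_t'$. Thus, if $\xi$ does occur, one of $\alpha_1$, $\alpha_2$, $\alpha_1+\alpha_2$ lies in $V$. This proves the claim.

Conditionally on $xt=e$, characters from different cosets of $\Lambda_t$ are orthogonal. The Cauchy–Schwarz inequality within each coset therefore gives
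$$\mathbb E\big[\mathbf 1[xt=e]\,|\Phi_t'|_t^2\big]\le g^{-2}\cdot3\cdot4^kg\sum_\xi|\hat\Phi(\xi)|_t^2.$$
Since $\sum_tA_t\preceq I$, the sum of these terms over $t$ is at most $3\cdot4^kg^{-1}\,\mathbb E\|\Phi\|^2$. Substituting this and (9) into (8), and applying Lemma 12, completes the proof. ∎

Let $\mathcal E$ and $\mathcal L$ be as in Lemma 10. For a map $\tau:\mathcal L\to\Omega$ and $e\in\mathcal E$, put
$$\tau(e):=\big(\tau(l_1(e)),\,\tau(l_2(e)),\,\tau(l_3(e))\big).$$
If $\tau$ is random, then $\tau(e)$ is uniformly distributed on $\Omega^3$.

**Lemma 14 (approximate positivity)** *Let $C_e$, $e\in\mathcal E$, be psd matrices of order $d$ with $\sum_eC_e\preceq I$ and $\|C_e\|\le\theta$. Put*
$$Y(\tau):=I-\sum_{e\in\mathcal E}\mu(\tau(e))\,C_e.$$
*Then, for every integer $h\ge1$,*
$$\mathbb E_\tau\|Y(\tau)\|^{2h}\le d\,\big(1+2\sqrt{27h^3\theta}\,\big)^{2h}.$$

**Proof** The matrix $Y(\tau)$ is psd because $|\mu|\le1$. We use the orthogonal decomposition of functions on a product space (O'Donnell, 2014, §8.3). It writes every vector-valued function of $\tau$ as $\Phi=\sum_{J\subseteq\mathcal L}\Phi_J$, where $\Phi_J$ depends only on the values $\tau(l)$ with $l\in J$ and has mean zero in each of them.

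Let $\mathcal V$ be the space of functions with $\Phi_J=0$ whenever $|J|>3h$. Each term of $Y$ involves at most three labels, so $Y^jz\in\mathcal V$ for constant $z$ and $j\le h$.

Fix $\Phi\in\mathcal V$, and write $\|\Psi\|_e^2:=\mathbb E\langle\Psi,C_e\Psi\rangle$. Split $\Phi=\Phi_e'+\Phi_e''$, where $\Phi_e''$ collects the terms for which $J$ contains all three labels of $e$. By orthogonality, $\|\Phi_e'\|_e\le\|\Phi\|_e$.

Once $\tau$ is fixed outside the labels of $e$, each coordinate of $C_e^{1/2}\Phi_e'$ is a pairwise function of $\tau(e)$. Lemma 9 therefore gives $\mathbb E[\mu(\tau(e))\langle\Phi_e',C_e\Phi_e'\rangle]\ge0$. We also have
$$\langle\Phi,C_e\Phi\rangle-\langle\Phi_e',C_e\Phi_e'\rangle=\langle\Phi+\Phi_e',\,C_e\Phi_e''\rangle.$$
Using $|\mu|\le1$ and the Cauchy–Schwarz inequality, we get
$$\mathbb E\big[\mu(\tau(e))\langle\Phi,C_e\Phi\rangle\big]\ge-2\,\|\Phi\|_e\,\|\Phi_e''\|_e.\tag{10}$$

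Since $\sum_eC_e\preceq I$, we have $\sum_e\|\Phi\|_e^2\le\mathbb E\|\Phi\|^2$. A triple is determined by its labels, so a set $J$ with $|J|\le3h$ contains the labels of at most $27h^3$ triples. Hence
$$\sum_e\|\Phi_e''\|_e^2\le27h^3\theta\sum_J\mathbb E\|\Phi_J\|^2=27h^3\theta\,\mathbb E\|\Phi\|^2.$$
Summing (10) over $e$ and applying the Cauchy–Schwarz inequality again gives
$$\mathbb E\langle\Phi,Y\Phi\rangle\le\big(1+2\sqrt{27h^3\theta}\,\big)\,\mathbb E\|\Phi\|^2.$$
Now apply Lemma 12. ∎

### A.5 Proof of Proposition 7

We may assume that $d\le4^m$. Put
$$\eta:=\frac{4d}{4^m},\qquad k:=\lceil\sqrt m\,\rceil.$$
We must show that $\eta\ge2^{-142k}$ for large $m$.

**Step 1: normalizing the factorization.** There are finitely many tests, so we can choose $\gamma>0$ with $\gamma\operatorname{tr}B_f\le1$ for all $f$. Apply Lemma 11, and let $\mathcal T'$ be the set of regular triples with $c_t=1$. At most $4^m/4$ triples have $c_t<1$, and at most $3\cdot2^m$ triples are not regular. Thus $|\mathcal T'|\ge4^m/2$ for $m\ge4$.

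Replace $A_t$ by $Q^{-1/2}A_tQ^{-1/2}$ and $B_f$ by $Q^{1/2}B_fQ^{1/2}$. This preserves (7). The new matrices satisfy
$$\sum_{t\in\mathcal T'}A_t\preceq I,\qquad\|A_t\|\le\eta\ \ (t\in\mathcal T'),\qquad\operatorname{tr}B_f\le8\cdot4^m.\tag{11}$$
For the last bound, note that in terms of the old matrices the trace equals $\gamma\operatorname{tr}B_f+\sum_tc_t\operatorname{tr}(A_tB_f)$. This is at most $1+7\cdot4^m$, because $f(t)\le6$ and $\delta\le1$.

**Step 2: choosing a linear map.** Apply Lemma 10 with $q=15k$. Put
$$s:=9q,\qquad g:=2^s=2^{135k},\qquad\rho:=\frac{|\mathcal E|}{g^2}.$$
Then
$$\rho g=\Big(\frac{686}{512}\Big)^{15k}\ge\Big(\frac43\Big)^{15k}\ge2^{5k}.\tag{12}$$

For $x\in\mathbb F_2^{s\times m}$, let $r(x)$ be the number of $t\in\mathcal T'$ with $xt\in\mathcal E$. This number has mean $\rho|\mathcal T'|$ and never exceeds $|\mathcal T'|$. So it is at least $\rho|\mathcal T'|/2$ with probability at least $\rho/2\ge1/(2g)$.

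Let $b:=6\cdot4^k/g+2\cdot16^k\eta$. By Lemma 13, Markov's inequality and $d\le4^{k^2}$,
$$\Pr\big[\,\|A_e(x)\|>4^kb\ \text{ for some }e\in\mathcal E\,\big]\le g^2d\,4^{-2k^2}\le g^2\,4^{-k^2}.$$
For large $m$ this is less than $1/(2g)$. We can therefore fix $x$ such that, with $r:=r(x)$ and $A_e:=A_e(x)$,
$$r\ge\frac{\rho\,4^m}{4},\qquad\|A_e\|\le4^kb\quad\text{for all }e\in\mathcal E.\tag{13}$$

Put
$$\Sigma:=\rho I+\sum_{e\in\mathcal E}A_e,\qquad C_e:=\Sigma^{-1/2}A_e\Sigma^{-1/2},\qquad\theta:=\frac{4^kb}{\rho}.$$
Then $\sum_eC_e\preceq I$ and $\|C_e\|\le\theta$, so Lemma 14 applies to these matrices. By (12), which also gives $1/\rho\le g$,
$$\theta=\frac{6\cdot16^k}{\rho g}+\frac{2\cdot64^k\eta}{\rho}\le6\cdot2^{-k}+2^{141k+1}\eta.\tag{14}$$

**Step 3: a random test.** Given $\tau:\mathcal L\to\Omega$, define three functions on $\mathbb F_2^s$ by
$$\begin{aligned}\bar f_1(u)&:=\operatorname{dist}\big(\tau(l_{12}(u)),\tau(l_{13}(u))\big)&&\text{for }u\in U_1,\\\bar f_2(u)&:=-\operatorname{dist}\big(\tau(l_{21}(u)),\tau(l_{23}(u))\big)&&\text{for }u\in U_2,\\\bar f_3(u)&:=\operatorname{dist}\big(\tau(l_{31}(u)),\tau(l_{32}(u))\big)&&\text{for }u\in U_3,\end{aligned}$$
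and $\bar f_i(u):=2$ for $u\notin U_i$.

On a triple $e\in\mathcal E$, the three values sum to $\Delta(\tau(e))\ge0$. On any other zero-sum triple, one value equals $2$, and only $\bar f_2\ge-2$ can be negative, so the sum is again non-negative. Thus the functions $f_i(w):=\bar f_i(xw)$ form a test $f$, and $f(t)=\Delta(\tau(xt))$ whenever $xt\in\mathcal E$. Write $B_\tau$ for the matrix $B_f$ of this test.

**Step 4: a lower bound on $\theta$.** Put $X_\tau:=\sum_{e\in\mathcal E}\mu(\tau(e))A_e$. By (7) and Lemma 9,
$$\mathbb E_\tau\operatorname{tr}(X_\tau B_\tau)=\sum_{t\in\mathcal T':\ xt\in\mathcal E}\mathbb E_\tau\big[\mu(\tau(xt))\operatorname{tr}(A_tB_\tau)\big]\le r(-2\delta+\delta)=-\delta r.\tag{15}$$
By (7), (11), (13) and $\Delta\le4$, every $\tau$ satisfies
$$\operatorname{tr}(\Sigma B_\tau)\le8\rho\,4^m+5r\le37r.\tag{16}$$

The matrix of Lemma 14 is $Y(\tau)=I-\Sigma^{-1/2}X_\tau\Sigma^{-1/2}$. Let $\zeta_\tau:=\max\{\|Y(\tau)\|-1,\,0\}$. Then $X_\tau\succeq-\zeta_\tau\Sigma$. Since $B_\tau$ is psd, (16) gives $\operatorname{tr}(X_\tau B_\tau)\ge-37r\zeta_\tau$. Comparing with (15), we obtain $\mathbb E\zeta_\tau\ge\delta/37$.

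By Jensen's inequality and Lemma 14, for every $h\ge1$,
$$\Big(1+\frac{\delta}{37}\Big)^{2h}\le\mathbb E(1+\zeta_\tau)^{2h}\le1+\mathbb E\|Y(\tau)\|^{2h}\le2d\,\big(1+2\sqrt{27h^3\theta}\,\big)^{2h}.$$
Take $h:=\lceil300m/\delta\rceil$. Since $2d\le8^m$, we have $(2d)^{1/(2h)}\le1+\delta/100$. Also $(1+\delta/100)^2\le1+\delta/37$. Hence $2\sqrt{27h^3\theta}\ge\delta/100$. It follows that $\theta\ge c\,m^{-3}$ for an absolute constant $c>0$.

Together with (14), this gives
$$2^{141k+1}\eta\ge c\,m^{-3}-6\cdot2^{-k}.$$
Since $k\ge\sqrt m$, the right side is at least $2^{1-k}$ for large $m$. Thus $\eta\ge2^{-142k}$, that is, $d\ge4^{\,m-71k-1}$. This proves Proposition 7 and completes the proof of Theorem 5. ∎

## References

D. Avis. On the extreme rays of the metric cone. *Canadian Journal of Mathematics*, 32:126–144, 1980.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proceedings of ITCS 2015*, pages 181–190, 2015.

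H. Cohn, R. Kleinberg, B. Szegedy, and C. Umans. Group-theoretic algorithms for matrix multiplication. In *Proceedings of FOCS 2005*, pages 379–388, 2005.

D. Ellis, G. Kindler, and N. Lifshitz. An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games. In *Proceedings of STOC 2023*, 2023.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), article 17, 2015.

J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

J. Gouveia, R. Z. Robinson, and R. R. Thomas. Polytopes of minimum positive semidefinite rank. *Discrete and Computational Geometry*, 50:679–699, 2013.

K. Kangas, T. Niinimäki, and M. Koivisto. Learning chordal Markov networks by dynamic programming. In *Advances in Neural Information Processing Systems 27*, pages 2357–2365, 2014.

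S. L. Lauritzen. *Graphical Models*. Clarendon Press, Oxford, 1996.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC 2015*, pages 567–576, 2015.

T. Lee and D. O. Theis. Support-based lower bounds for the positive semidefinite rank of nonnegative matrices. arXiv:1203.3961, 2012.

S. Lindner. *Discrete optimization in machine learning: learning Bayesian network structures and conditional independence implication*. PhD thesis, TU Munich, 2012.

S. Linusson and P. Restadh. Rhombus criterion and the chordal graph polytope. arXiv:2305.05275, 2023.

R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

M. Studený and J. Cussens. Towards using the chordal graph polytope in learning decomposable models. *International Journal of Approximate Reasoning*, 88:259–281, 2017.

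M. Studený, J. Cussens, and V. Kratochvíl. Dual formulation of the chordal graph conjecture. In *Proceedings of Machine Learning Research 138: PGM 2020*, 2020.

M. Studený, J. Cussens, and V. Kratochvíl. The dual polyhedron to the chordal graph polytope and the rebuttal of the chordal graph conjecture. *International Journal of Approximate Reasoning*, 138:188–203, 2021.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
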